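# A Short Proof of the Learning Theorem for Mean-Field Games with Discounted and Average Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Anahtarci, Kariksiz and Saldi that fitted $Q$-iteration, alternated with a simulated population update, learns an approximate equilibrium of a stationary mean-field game. We give one short proof for both cost criteria. We first establish a stability inequality for the population update under an arbitrary policy. It yields the equilibrium and controls both the finite-agent game and the learning iterates. We then bound the suboptimality of the learned greedy action, which is easier than bounding the learned $Q$-function. The algorithm is unchanged, and the sample sizes and learning errors are no larger than the original ones. Two constants in the original statements need correction, as we show by example.

## 1. Introduction

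We study the model-free learning of equilibria in discrete-time games whose many identical agents interact through the empirical distribution of their states. The infinite-population limits of such games, called mean-field games, go back to Huang et al. (2006) and Lasry and Lions (2007). In the stationary version, one seeks a policy and a state-measure such that the policy is optimal against the measure and leaves it invariant.

Our aim is a short proof of the main result of Anahtarci, Kariksiz and Saldi (2023), cited below as AKS. It consists of their Theorem 16 and Corollary 17 for discounted cost, and their Theorem 26 and Corollary 27 for average cost. These state that, with explicit sample sizes and with high probability, a simulator-based algorithm returns a state-measure and a policy close to equilibrium. They also state that this policy is an approximate Nash equilibrium of the finite-agent game.

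In related work, Saldi et al. (2018) and Więcek (2020) prove asymptotic finite-agent approximation theorems for discounted and average costs, respectively. Guo et al. (2019) analyse $Q$-learning in finite games under a contraction hypothesis. Yardim et al. (2023, 2024) use Lipschitz bounds on the population update to obtain finite-agent errors of order $n^{-1/2}$ in discounted games with finitely many actions. Akbaş et al. (2026) treat entropy-regularized finite games with average reward through span contractions. For a single decision maker with continuous actions, Antos et al. (2007) analyse fitted $Q$-iteration, and Haußmann et al. (2026) obtain sharper rates. We know of no proof of the AKS theorem other than the original one.

Three changes shorten that proof.

1. **We estimate only the suboptimality gap of the greedy action.** The gap ignores additive constants, so one argument covers both criteria. It is also bounded a priori, so only small regression errors matter. For these, passing from the $l_2$-norm to the $l_\infty$-norm takes one integral over shrunken copies of the action set. This removes the volume assumption of AKS, the interpolation lemma they import, and the extra hypothesis in their Remark 30.
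2. **We state the stability estimate for an arbitrary policy.** It then gives the contraction property, the propagation of learning errors, and a bound on the finite population that is uniform in time.
3. **We obtain the Nash property by telescoping the optimality equation.** No comparison of policy values or invariant measures is needed, nor are the limit theorems of Saldi et al. (2018) and Więcek (2020).

Several ingredients are not new. The model, the algorithm and the estimates in Lemma 2 are from AKS. The regression bound in Lemma 11 follows AKS and Antos et al. (2007), and the use of Lipschitz continuity to reach the $l_\infty$-norm is from the latter. Subtraction of a minorizing measure, span contraction and verification by telescoping are classical (Hernández-Lerma, 1989). Proposition 3 and the recursion for the empirical measure have finite-action counterparts in Yardim et al. (2023, 2024). The outside results on which our bounds rest are Banach's fixed point theorem and the inequalities of Hoeffding, Pollard and Haussler, all of which AKS also use.

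The original statements cannot be proved exactly as printed. They leave a hypothesis on the function class implicit, they omit a factor in the condition on the number of iterations, and their average-cost Nash constant is incorrect. Remark 9 gives the exact comparison.

Section 2 sets up the game, Section 3 treats the equilibrium operator, and Section 4 treats the finite-agent game. Section 5 proves the main theorem. Section 6 shows by example that the three amendments are needed, and Section 7 concludes. Two auxiliary lemmas are proved in the Appendix.

**Notation.** For a finite set $\mathsf X$, let $\mathcal P(\mathsf X)$ be the set of probability measures on it, with the $l_1$-norm. We write $m$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean norm, $\operatorname{span}(g)=\sup g-\inf g$, $Q_{\min}(x)=\inf_aQ(x,a)$ and $\eta(h)=\sum_xh(x)\eta(x)$. For $\eta,\eta'\in\mathcal P(\mathsf X)$, the difference $\eta-\eta'$ is $\frac12\|\eta-\eta'\|_1$ times a difference of two probability measures. Hence, for $h$ with values in any normed space,

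$$\|\eta(h)-\eta'(h)\|\le\tfrac12\|\eta-\eta'\|_1\max_{x,y}\|h(x)-h(y)\|.\tag{1}$$

## 2. Mean-field games and their equilibria

The state space $\mathsf X$ is finite, with discrete metric $d_{\mathsf X}$. The action space $\mathsf A\subset\mathbb R^d$ is compact and convex with non-empty interior, and $D$ is any upper bound on its diameter. Given a state-measure $\mu$, an agent who takes action $a$ in state $x$ pays $c(x,a,\mu)\ge0$ and moves according to $p(\cdot|x,a,\mu)$. If $c_t$ is the cost paid at time $t$, the agent minimizes

$$\mathbb E\sum_{t\ge0}\beta^tc_t\quad(0<\beta<1)\qquad\text{or}\qquad\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}c_t.$$

A policy is a map $\pi:\mathsf X\to\mathsf A$, and $\|\pi-\pi'\|_\infty=\max_x\|\pi(x)-\pi'(x)\|$. In all optimality statements, competing strategies may be randomized and history dependent. The population update is

$$\Phi(\mu,\pi)=\sum_xp(\cdot|x,\pi(x),\mu)\,\mu(x).$$

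**Definition 1.** We call $(\pi_*,\mu_*)$ a *mean-field equilibrium* if $\pi_*$ is optimal against $\mu_*$ from the initial law $\mu_*$, and $\Phi(\mu_*,\pi_*)=\mu_*$. We call $\pi$ a *$\kappa$-mean-field equilibrium policy* if $\|\pi-\pi_*\|_\infty\le\kappa$.

For average cost we assume, with AKS, that $p(\cdot|x,a,\mu)\ge\lambda$ for a fixed non-zero measure $\lambda$. To treat the criteria together, put

$$(\xi,\lambda,\omega)=\Big(\beta,0,\frac1{1-\beta}\Big)\ \text{ for discounted cost},\qquad(\xi,\omega)=(1,1)\ \text{ for average cost}.$$

In both cases $\xi p-\lambda$ is a non-negative kernel of mass $\tau=\xi-\lambda(\mathsf X)<1$. Define

$$Q_{\bf m}=\frac{\|c\|_\infty}{1-\tau},\qquad F(x,v,\mu,a)=c(x,a,\mu)+\xi\sum_yv(y)\,p(y|x,a,\mu).$$

**Assumption 1.** There are $L_1,K_1,\rho>0$ and $K_F\ge0$ with the following properties.

(a) With respect to $d_{\mathsf X}(x,x')+\|a-a'\|+\|\mu-\mu'\|_1$, the cost $c$ is $L_1$-Lipschitz and the kernel $p$ is $K_1$-Lipschitz.

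(b) For $\|v\|_\infty,\|v'\|_\infty\le Q_{\bf m}$, the function $F(x,v,\mu,\cdot)$ is differentiable and $\rho$-strongly convex, and

$$\|\nabla_aF(x,v,\mu,a)-\nabla_aF(x',v',\mu',a)\|\le K_F\big(d_{\mathsf X}(x,x')+\|v-v'\|_\infty+\|\mu-\mu'\|_1\big).$$

**Assumption 2.** We have $\xi K_1<2$ and $K_H<1$, where

$$Q_{\rm Lip}=\frac{L_1}{1-\xi K_1/2},\qquad K_{H_1}=\frac{Q_{\rm Lip}}{1-\tau},\qquad K_H=\frac{3K_1}2\Big(1+\frac{K_F}\rho\Big)+\frac{K_1K_FK_{H_1}}\rho.$$

These are the assumptions of AKS for either criterion, without their volume condition on $\mathsf A$.

## 3. Mean-field equilibrium operator

For bounded $Q:\mathsf X\times\mathsf A\to\mathbb R$, let

$$T_\mu Q(x,a)=F(x,Q_{\min},\mu,a),\qquad H_\mu Q=T_\mu Q-\lambda(Q_{\min}).$$

Since $\xi p-\lambda$ is non-negative with mass $\tau$, for constants $b,b'$ we have

$$b\le Q-Q'\le b'\quad\Longrightarrow\quad\tau b\le H_\mu Q-H_\mu Q'\le\tau b'.\tag{2}$$

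So $H_\mu$ contracts both the sup-norm and the span by the factor $\tau$. It preserves the continuous functions with values in $[0,Q_{\bf m}]$, and therefore has a unique fixed point $Q_\mu$ among them.

Write $v_\mu=(Q_\mu)_{\min}$. The function $Q_\mu(x,\cdot)=F(x,v_\mu,\mu,\cdot)-\lambda(v_\mu)$ is $\rho$-strongly convex. It thus has a unique minimizer $\pi_\mu(x)$, and the *gap* $\Gamma_\mu$ satisfies

$$\Gamma_\mu(x,a):=Q_\mu(x,a)-v_\mu(x)\ge\frac\rho2\|a-\pi_\mu(x)\|^2.\tag{3}$$

**Lemma 2.** *For all $\mu,\mu'$ and $x,x'$:*

*(i) the map $(x,a,\eta)\mapsto F(x,v_\mu,\eta,a)$ is $Q_{\rm Lip}$-Lipschitz;*

*(ii) $\|Q_\mu-Q_{\mu'}\|_\infty\le K_{H_1}\|\mu-\mu'\|_1$;*

*(iii) $\|\pi_\mu(x)-\pi_{\mu'}(x')\|\le\frac{K_F}\rho\big(d_{\mathsf X}(x,x')+(1+K_{H_1})\|\mu-\mu'\|_1\big)$.*

**Proof.** (i) By (1), the map is Lipschitz with constant $\ell=L_1+\xi K_1\operatorname{span}(v_\mu)/2$. Minimizing over $a$ at $\eta=\mu$ gives $\operatorname{span}(v_\mu)\le\ell$. Hence $\ell\le L_1+\xi K_1\ell/2$, that is, $\ell\le Q_{\rm Lip}$.

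(ii) Insert $H_{\mu'}Q_\mu$ between $H_\mu Q_\mu$ and $H_{\mu'}Q_{\mu'}$. By (i) and (2),

$$\|Q_\mu-Q_{\mu'}\|_\infty\le Q_{\rm Lip}\|\mu-\mu'\|_1+\tau\|Q_\mu-Q_{\mu'}\|_\infty.$$

(iii) Let $a=\pi_\mu(x)$, $a'=\pi_{\mu'}(x')$ and $\varphi=Q_\mu(x,\cdot)-Q_{\mu'}(x',\cdot)$. Adding two instances of (3) gives

$$\rho\|a-a'\|^2\le\varphi(a')-\varphi(a)\le\|a-a'\|\sup\|\nabla\varphi\|.$$

Now apply Assumption 1(b), bounding $\|v_\mu-v_{\mu'}\|_\infty$ by (ii). ∎

The mean-field equilibrium operator is $H(\mu)=\Phi(\mu,\pi_\mu)$. Put $C_1=\frac{3K_1}2+\frac{K_1K_F}{2\rho}$, so that $C_1\le K_H<1$.

**Proposition 3.** *For all $\mu,\mu'$ and every policy $\pi$,*

$$\|\Phi(\mu,\pi)-H(\mu')\|_1\le C_1\|\mu-\mu'\|_1+K_1\|\pi-\pi_{\mu'}\|_\infty\le K_H\|\mu-\mu'\|_1+K_1\|\pi-\pi_\mu\|_\infty.\tag{4}$$

**Proof.** Let $h(x)=p(\cdot|x,\pi_{\mu'}(x),\mu')$, so that $H(\mu')=\mu'(h)$. By Assumption 1(a),

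$$\|\Phi(\mu,\pi)-\mu(h)\|_1\le K_1\big(\|\pi-\pi_{\mu'}\|_\infty+\|\mu-\mu'\|_1\big).$$

By Lemma 2(iii), $\|h(x)-h(y)\|_1\le K_1(1+K_F/\rho)$. So (1) gives

$$\|\mu(h)-\mu'(h)\|_1\le\frac{K_1}2\Big(1+\frac{K_F}\rho\Big)\|\mu-\mu'\|_1.$$

Adding the two bounds proves the first inequality. The second follows from Lemma 2(iii), since $K_H=C_1+K_1K_F(1+K_{H_1})/\rho$. ∎

Taking $\pi=\pi_\mu$ shows that $H$ is a $K_H$-contraction. Let $\mu_*$ be its unique fixed point, and put $\pi_*=\pi_{\mu_*}$ and $v_*=v_{\mu_*}$.

## 4. Finite-agent game

The next lemma bounds the cost of an agent who faces a random population close to $\mu_*$.

**Lemma 4.** *Let $(x_t,a_t,e_t)$ be a process in $\mathsf X\times\mathsf A\times\mathcal P(\mathsf X)$ such that $x_{t+1}\sim p(\cdot|x_t,a_t,e_t)$ given the past, and $\mathbb E\|e_t-\mu_*\|_1\le z$ for all $t$. Let $J$ be the cost generated by $c_t=c(x_t,a_t,e_t)$. Put $J_*=\mathbb Ev_*(x_0)$ for discounted cost and $J_*=\lambda(v_*)$ for average cost. Then*

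$$J\ge J_*-\omega Q_{\rm Lip}z.$$

*If also $\|a_t-\pi_*(x_t)\|\le\kappa$ for all $t$, then $J\le J_*+\omega Q_{\rm Lip}(z+\kappa)$.*

**Proof.** By the definitions of $F$ and $\Gamma_{\mu_*}$,

$$\mathbb E\big[c_t+\xi v_*(x_{t+1})-v_*(x_t)\big]-\lambda(v_*)=\mathbb E\big[F(x_t,v_*,e_t,a_t)-F(x_t,v_*,\mu_*,a_t)\big]+\mathbb E\,\Gamma_{\mu_*}(x_t,a_t).$$

By Lemma 2(i), the first term on the right is at most $Q_{\rm Lip}z$ in absolute value. The second is non-negative, and it is at most $Q_{\rm Lip}\kappa$ under the additional hypothesis. Sum over $t$ with weights $\beta^t$, or take the upper limit of the time averages. The left side telescopes to $J-J_*$. ∎

With $e_t\equiv\mu_*$ and $z=\kappa=0$, the lemma shows that $\pi_*$ is optimal against $\mu_*$. Hence $(\pi_*,\mu_*)$ is a mean-field equilibrium.

In the $n$-agent game, $e_t$ is the empirical distribution of the states $x^1_t,\dots,x^n_t$. Agent $i$ pays $c(x^i_t,a^i_t,e_t)$. Given the past, the agents move independently according to $p(\cdot|x^i_t,a^i_t,e_t)$. A profile is a *$\sigma$-Nash equilibrium* if no agent can lower its cost by more than $\sigma$ by deviating alone.

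As in AKS, when the profile $(\pi,\dots,\pi)$ is considered, the initial states are i.i.d. with a law $\eta_0$ satisfying $\eta_0=\Phi(\eta_0,\pi)$. Such a law exists by Brouwer's theorem.

**Theorem 5.** *If $\pi$ is a $\kappa$-mean-field equilibrium policy, then for every $n$ the profile $(\pi,\dots,\pi)$ is a $(\theta\kappa+\sigma_n)$-Nash equilibrium, where*

$$\theta=\omega Q_{\rm Lip}\Big(1+\frac{2K_1}{1-C_1}\Big),\qquad\sigma_n=\frac{6\,\omega Q_{\rm Lip}}{1-C_1}\sqrt{\frac{|\mathsf X|}n}.$$

**Proof.** Put $b=\sqrt{|\mathsf X|/n}$. If $e$ is the empirical distribution of $n$ independent states, then $\operatorname{Var}e(y)\le\mathbb Ee(y)/n$ for each $y$. So $\mathbb E\|e-\mathbb Ee\|_1\le b$ by Cauchy–Schwarz.

Let one agent act arbitrarily while the others use $\pi$. The conditional mean of $e_{t+1}$, given the states and actions up to time $t$, is within $2/n\le2b$ of $\Phi(e_t,\pi)$. The first inequality in (4), with $\mu'=\mu_*$, therefore gives

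$$\mathbb E\|e_{t+1}-\mu_*\|_1\le C_1\,\mathbb E\|e_t-\mu_*\|_1+K_1\kappa+3b.$$

The same inequality gives $\|\eta_0-\mu_*\|_1\le K_1\kappa/(1-C_1)$, and we have $\mathbb E\|e_0-\eta_0\|_1\le b$. By induction,

$$\mathbb E\|e_t-\mu_*\|_1\le z:=\frac{K_1\kappa+3b}{1-C_1}\qquad\text{for all }t.$$

Apply Lemma 4 to that agent, once when it deviates and once when it uses $\pi$. Its gain is at most $\omega Q_{\rm Lip}(\kappa+2z)=\theta\kappa+\sigma_n$. ∎

## 5. Learning algorithm

The learner can evaluate $c$ and sample from $p$ at any $(x,a,\mu)$. Fix $\nu\in\mathcal P(\mathsf X)$ with full support, an exploration density $\pi_b(a|x)\ge\pi_{\min}>0$ on $\mathsf A$, and a class $\mathcal F$ of functions on $\mathsf X\times\mathsf A$. Minimizers below are understood to exist and to be chosen measurably. Each call to a subroutine uses fresh samples.

**Algorithm 1 ($\hat H_1$).** Given $\mu$, draw $N$ i.i.d. triples with $x_t\sim\nu$, $a_t\sim\pi_b(\cdot|x_t)$ and $y_t\sim p(\cdot|x_t,a_t,\mu)$. Starting from $Q_0=0$, compute

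$$Q_{l+1}\in\operatorname*{arg\,min}_{f\in\mathcal F}\frac1N\sum_{t=1}^N\ell_{f,Q_l}(x_t,a_t,y_t),\qquad\ell_{f,Q}(x,a,y)=\frac{\big(f(x,a)-c(x,a,\mu)-\xi Q_{\min}(y)\big)^2}{m(\mathsf A)\,\pi_b(a|x)}.$$

Return $\hat H_1(\mu)=Q_L$.

**Assumption 3.** The class $\mathcal F$ contains $0$, has finite pseudo-dimension, and consists of functions with values in $[0,Q_{\bf m}]$. For all $f,Q\in\mathcal F$ and all $\mu$, the residual $f-T_\mu Q$ is $2Q_{\rm Lip}$-Lipschitz in $a$.

This is weaker than what the proof in AKS uses. That proof treats $Q_0$ as a member of $\mathcal F$, applies their Lemma 31 with range $[0,Q_{\bf m}]$, and applies their Lemma 29 to residuals with the constant $Q_{\rm Lip}$. Our Lipschitz condition holds whenever the members of $\mathcal F$ are $Q_{\rm Lip}$-Lipschitz in $(x,a)$, because by (1) so is $T_\mu Q$.

Let $m_{\mathsf A}$ be the uniform law on $\mathsf A$, and let $\|g\|_\nu$ be the norm of $L_2(\nu\otimes m_{\mathsf A})$. Put $\zeta_0=(\min_x\nu(x))^{-1/2}$ and $G=Q_{\rm Lip}D$. The representation error and its associated constants are

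$$\mathcal E=\sup_\mu\sup_{Q\in\mathcal F}\inf_{f\in\mathcal F}\|f-T_\mu Q\|_\nu,\qquad\Lambda=\frac{\big((d+1)\zeta_0G^d\big)^{1/(d+1)}}{1-\tau},\qquad\Delta=\Lambda\,\mathcal E^{1/(d+1)}.$$

Let $V_1$ and $V_2$ be the pseudo-dimensions of $\mathcal F$ and $\mathcal F_{\min}=\{Q_{\min}:Q\in\mathcal F\}$, and let $V=V_1+V_2$. Define

$$W=\frac1{m(\mathsf A)\pi_{\min}},\qquad L_{\bf m}=(1+\xi)Q_{\bf m}+\|c\|_\infty,\qquad C=WL_{\bf m}^2,\qquad\gamma=512C^2,$$

$$\Upsilon=8e^2(V_1+1)(V_2+1)\big(64e(1+\xi)WQ_{\bf m}L_{\bf m}\big)^V,$$

$$m_1(\varepsilon,\delta)=\frac\gamma{s^2}\ln\frac\Upsilon{\delta s^V},\qquad\text{where }s=\Big(\frac\varepsilon{2\Lambda}\Big)^{2(d+1)}.$$

A policy $\pi$ is *greedy* for $Q$ if $\pi(x)$ minimizes $Q(x,\cdot)$ for every $x$. Assumptions 1–3 are in force for the rest of this section.

**Theorem 6.** *Let $\varepsilon>0$ and $\delta\in(0,1)$. Suppose that $\tau^LQ_{\bf m}\le\varepsilon$ and $N\ge m_1(\varepsilon,\delta)$. For each $\mu$, with probability at least $1-\delta$, every policy $\pi$ that is greedy for $\hat H_1(\mu)$ satisfies*

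$$\max_x\Gamma_\mu(x,\pi(x))\le2(\varepsilon+\Delta).$$

**Proof.** Lemma 2(i) gives $\Gamma_\mu\le G$, so we may assume that $2(\varepsilon+\Delta)\le G$. Then $u:=(1-\tau)(\Delta+\varepsilon/2)\le G/2$.

The condition on $N$ says that $\Upsilon s^{-V}e^{-Ns^2/\gamma}\le\delta$. By Lemma 11, with probability at least $1-\delta$, we have for all $l$

$$\|Q_{l+1}-T_\mu Q_l\|_\nu\le\mathcal E+\sqrt s=\Big(\frac\Delta\Lambda\Big)^{d+1}+\Big(\frac\varepsilon{2\Lambda}\Big)^{d+1}\le\frac{u^{d+1}}{(d+1)\zeta_0G^d}.$$

Lemma 10 then gives $\|Q_{l+1}-T_\mu Q_l\|_\infty\le u$. Since $T_\mu Q_l$ and $H_\mu Q_l$ differ by a constant, (2) yields

$$\operatorname{span}(Q_{l+1}-Q_\mu)\le2u+\tau\operatorname{span}(Q_l-Q_\mu).$$

Hence $\operatorname{span}(Q_L-Q_\mu)\le\tau^LQ_{\bf m}+2u/(1-\tau)\le2(\varepsilon+\Delta)$. Finally, because $\pi$ is greedy for $Q_L$,

$$\Gamma_\mu(x,\pi(x))\le(Q_\mu-Q_L)(x,\pi(x))-(Q_\mu-Q_L)(x,\pi_\mu(x))\le\operatorname{span}(Q_L-Q_\mu).\qquad∎$$

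**Algorithm 2 ($\hat H_2$).** Given $(\mu,\pi)$, draw independent samples $y^x_1,\dots,y^x_M\sim p(\cdot|x,\pi(x),\mu)$ for each $x$. Return

$$\hat H_2(\mu,\pi)=\frac1M\sum_{t=1}^M\sum_x\mu(x)\,\delta_{y^x_t}.$$

Each coordinate of the output is a mean of $M$ i.i.d. variables in $[0,1]$. Hoeffding's inequality and a union bound over the coordinates give

$$\mathbb P\big(\|\hat H_2(\mu,\pi)-\Phi(\mu,\pi)\|_1>\varepsilon\big)\le2|\mathsf X|e^{-2M\varepsilon^2/|\mathsf X|^2}\le\delta\tag{5}$$

whenever $M\ge m_2(\varepsilon,\delta):=|\mathsf X|^2\varepsilon^{-2}\ln(2|\mathsf X|^2/\delta)$.

**Algorithm 3 (learning).** Start from any $\mu_0$. For $k=0,\dots,K-1$, let $\pi_k$ be greedy for $\hat H_1(\mu_k)$, and set $\mu_{k+1}=\hat H_2(\mu_k,\pi_k)$. Return $\mu_K$ and a policy $\pi_K$ that is greedy for $\hat H_1(\mu_K)$.

The following theorem and its corollary form the main result. They hold under either criterion.

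**Theorem 7.** *Let $\varepsilon,\delta\in(0,1)$ and $K\ge1$, and put*

$$\varepsilon_1=\frac{\rho(1-K_H)^2\varepsilon^2}{64K_1^2},\qquad\varepsilon_2=\frac{(1-K_H)\varepsilon}4.$$

*Suppose that $\tau^LQ_{\bf m}\le\varepsilon_1$, $N\ge m_1(\varepsilon_1,\frac\delta{2K})$ and $M\ge m_2(\varepsilon_2,\frac\delta{2K})$. Then, with probability at least $1-\delta$,*

$$\|\mu_K-\mu_*\|_1\le\frac{2K_1\sqrt\Delta}{\sqrt\rho\,(1-K_H)}+\frac\varepsilon2+K_H^K\|\mu_0-\mu_*\|_1.$$

*If $K_H^K\le\varepsilon/4$, the right side is at most*

$$r:=\frac{2K_1\sqrt\Delta}{\sqrt\rho\,(1-K_H)}+\varepsilon.$$

**Proof.** Apply Theorem 6 and (5) conditionally on the past in each round $k<K$. With probability at least $1-\delta$, all $2K$ conclusions hold. On this event, (3) gives

$$K_1\|\pi_k-\pi_{\mu_k}\|_\infty\le2K_1\sqrt{(\varepsilon_1+\Delta)/\rho}\le2K_1\sqrt{\Delta/\rho}+\varepsilon_2.$$

By (4) with $\mu'=\mu_*$, together with (5),

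$$\|\mu_{k+1}-\mu_*\|_1\le K_H\|\mu_k-\mu_*\|_1+2K_1\sqrt{\Delta/\rho}+2\varepsilon_2.$$

Iterating proves the first claim. The second follows from $\|\mu_0-\mu_*\|_1\le2$. ∎

**Corollary 8.** *Assume the conditions of Theorem 7, with $K_H^K\le\varepsilon/4$. With probability at least $1-\delta(1+\frac1{2K})$, the output $\pi_K$ is a $\kappa$-mean-field equilibrium policy, where*

$$\kappa=\sqrt{\frac4\rho\big(\varepsilon_1+\Delta+K_{H_1}r\big)}.$$

*On this event, $(\pi_K,\dots,\pi_K)$ is a $(\theta\kappa+\sigma_n)$-Nash equilibrium of the $n$-agent game for every $n$.*

**Proof.** Apply Theorem 6 once more, at $\mu_K$, which adds $\delta/(2K)$ to the failure probability. By Lemma 2(ii),

$$\Gamma_{\mu_*}(x,\pi_K(x))\le\Gamma_{\mu_K}(x,\pi_K(x))+2K_{H_1}r\le2(\varepsilon_1+\Delta+K_{H_1}r).$$

Now use (3) and Theorem 5. ∎

**Remark 9 (comparison with AKS).** AKS assume that Euclidean balls $B$ centred in $\mathsf A$ satisfy $m(B\cap\mathsf A)\ge\min\{\alpha\,m(B),m(\mathsf A)\}$. To recover their constants, define $D$ by $\alpha(2D)^d/d!=m(\mathsf A)$. A closed ball of radius $D$ contains an $l_1$-ball of volume $(2D)^d/d!$. If centred in $\mathsf A$, it therefore contains almost all of the convex body $\mathsf A$, and hence all of it. So $D\ge\operatorname{diam}\mathsf A$, and

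$$(d+1)\zeta_0G^d=\frac{m(\mathsf A)(d+1)!\,\zeta_0}{\alpha(2/Q_{\rm Lip})^d}.$$

*Discounted cost.* Our $\Lambda,\Delta,\varepsilon_1,\varepsilon_2,m_2,r,\kappa$ and $\theta$ are now exactly their constants. (Their Corollary 17 prints $\rho^2$ in one place where its proof has $\rho$; we follow the proof.) Their conditions $\beta^LQ_{\bf m}/(1-\beta)\le\varepsilon_1/2$ and $N\ge m_1(\varepsilon_1,\frac\delta{2KL})$ imply ours.

*Average cost.* They use the modulus $(1+\tau)/2\ge\tau$, and they have $4\Lambda,4\Delta,2\varepsilon_1$ in place of our $\Lambda,\Delta,\varepsilon_1$. Their condition on $L$ thus implies ours. Their condition on $N$ reads $N\ge m_1(\varepsilon_1/2,\frac\delta{2KL})$, which implies ours because $\Upsilon s^{-V}e^{-Ns^2/\gamma}$ decreases in $s$. Their error bounds are our $r$ and $\kappa$ with $\Delta$ replaced by $2\Delta$, so ours are at least as good.

*The two corrected constants.* AKS require $K_H^K/(1-K_H)\le\varepsilon/2$. If $K_H\ge1/2$, this implies $K_H^K\le\varepsilon/4$. If $K_H<1/2$, it does so for every admissible $K$ except possibly the smallest, and for that $K$ their conclusion can fail (Example 1). Their average-cost Nash constant is also incorrect (Example 2), and $\theta$ replaces it.

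## 6. Examples

These examples justify the amendments to the original statements. The proofs above do not use them.

**Example 1 (number of iterations).** Let $\mathsf X=\{0,1\}$, $\mathsf A=[0,1]$, $c=a^2$, $\mathcal F=\{0,c\}$, and

$$p(1|x,a,\mu)=\frac h3\big(x+2\mu(1)\big),\qquad0<h<\frac13.$$

Under either criterion we may take $K_1=2h/3$ and $K_F=0$. Then $K_H=h$, $\Delta=0$ and $\mu_*=\delta_0$.

Take $\mu_0=\delta_1$ and $\varepsilon=2h/(1-h)$. The conditions of AKS allow $K=1$ and $M=\lceil16h^{-2}\ln(16/\delta)\rceil$. Their conclusion $\|\mu_1-\mu_*\|_1\le\varepsilon$ says that a $\mathrm{Binomial}(M,h)$ variable is at most $Mh/(1-h)$. As $h\to0$ with $\delta$ fixed, this threshold exceeds the mean by $O(1)$, while the variance tends to infinity. The failure probability thus tends to $1/2$, contradicting the claim for any $\delta<1/2$.

**Example 2 (average-cost Nash constant).** In place of $\theta$, AKS have

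$$\frac{2\|c\|_\infty}{\lambda(\mathsf X)}\Big(1+\frac{2K_1^2}{1-C_1}\Big).$$

Take one state, $\mathsf A=[0,D]$ and $c=(a/D)^2$. We may use $\lambda(\mathsf X)=1$, $L_1=2/D$, $\rho=2/D^2$, $K_1=1/3$, $K_F=0$ and $\alpha=1/2$. The displayed constant is then $26/9$.

Let $\mathcal F=\{0\}$, break ties in favour of the action $D$, and take $\varepsilon=D<1$. Then $\Delta$ and $\varepsilon_1$ do not depend on $D$, and the policy bound of AKS is a constant multiple of $D$. Their Corollary 27 would bound the gain from deviating by $O(D)$ for large $n$. But an agent who switches to the action $0$ gains $1$, for every $n$ and $D$.

**Example 3 (regularity of $\mathcal F$).** Take one state, $\mathsf A=[0,1]$ and $c=a^2$. Let $\mathcal F=\{0,f\}$, where $f(0)=1$, $f(1)=0$ and $f=c$ elsewhere. Then $\Delta=0$, so $\kappa\to0$ as $\varepsilon\to0$. Yet Algorithm 1 almost surely returns $f$, whose greedy action is $1$, while $\pi_*=0$. Some hypothesis like Assumption 3 is therefore necessary.

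## 7. Conclusion

We have derived the learning guarantee of Anahtarci, Kariksiz and Saldi, for both criteria at once, from the stability inequality (4) and a bound on the gap of the greedy action. The same inequality, combined with the telescoped optimality equation, gives the approximate Nash property. It does so with an explicit error of order $n^{-1/2}$ and against history-dependent deviations.

## Appendix

We prove the two lemmas used in Theorem 6. The first turns a small $l_2$-norm into a small $l_\infty$-norm.

**Lemma 10.** *Let $g:\mathsf X\times\mathsf A\to\mathbb R$ be $2Q_{\rm Lip}$-Lipschitz in $a$, and let $0<u\le G/2$. If $(d+1)\zeta_0G^d\|g\|_\nu\le u^{d+1}$, then $\|g\|_\infty\le u$.*

**Proof.** Suppose that $|g(x,a)|>u$. For $0\le t\le u$, the set $a+\frac t{2G}(\mathsf A-a)$ lies in $\mathsf A$ by convexity and has $m_{\mathsf A}$-measure $(\frac t{2G})^d$. Its points are within $t/(2Q_{\rm Lip})$ of $a$, so $|g(x,\cdot)|>u-t$ on it. Integrating over level sets gives

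$$\zeta_0^2\|g\|_\nu^2\ge\int g(x,\cdot)^2\,dm_{\mathsf A}\ge\int_0^u2(u-t)\Big(\frac t{2G}\Big)^ddt=\frac{2u^{d+2}}{(d+1)(d+2)(2G)^d}>\Big(\frac{u^{d+1}}{(d+1)G^d}\Big)^2.$$

The last step uses $\frac2{d+2}>\frac1{d+1}$ and $\frac1{2G}\ge\frac u{G^2}$. This contradicts the hypothesis. ∎

The second is the standard least-squares bound. Let $\mathcal G$ be a class of measurable functions with values in $[0,B]$ that is separable in the sup-norm. Let $\mathcal N(t,\mathcal G)$ be its covering number at radius $t$, with centres in $\mathcal G$, for the empirical $L_1$-distance of an i.i.d. sample $Z_1,\dots,Z_N$. We use two published results.

- **Pollard's inequality** (Pollard, 1984; see Györfi et al., 2002, Theorem 9.1). For $t>0$,
$$\mathbb P\Big(\sup_{g\in\mathcal G}\Big|\frac1N\sum_ig(Z_i)-\mathbb Eg(Z_1)\Big|>t\Big)\le8\,\mathbb E\,\mathcal N(t/8,\mathcal G)\,e^{-Nt^2/(128B^2)}.$$
- **Haussler's bound** (Haussler, 1995, Corollary 3). If $\mathcal G$ has pseudo-dimension $k$ and $0<t\le B$, then $\mathcal N(t,\mathcal G)\le e(k+1)(2eB/t)^k$.

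The classes below are separable because the members of $\mathcal F$ are continuous by Assumption 3.

**Lemma 11.** *For $s>0$, with probability at least $1-\Upsilon s^{-V}e^{-Ns^2/\gamma}$, the iterates of Algorithm 1 satisfy $\|Q_{l+1}-T_\mu Q_l\|_\nu^2\le\mathcal E^2+s$ for all $l$.*

**Proof.** For $f,Q\in\mathcal F$ we have $0\le\ell_{f,Q}\le C$. Given $(x,a)$, the target $c+\xi Q_{\min}(y)$ has mean $T_\mu Q(x,a)$, and the weight in $\ell_{f,Q}$ converts $\pi_b$ into $m_{\mathsf A}$. Thus

$$\mathbb E\,\ell_{f,Q}=\|f-T_\mu Q\|_\nu^2+b(Q),$$

where $b(Q)\ge0$ does not depend on $f$. In particular, the claim is trivial for $s\ge C$, so let $s<C$.

Since $Q_{l+1}$ minimizes the empirical loss, the claim holds for all $l$ whenever every $\ell_{f,Q}$ has empirical mean within $s/2$ of its expectation. Pointwise,

$$|\ell_{f,Q}-\ell_{f',Q'}|\le2WL_{\bf m}\big(|f-f'|+\xi|Q_{\min}-Q'_{\min}|\big).$$

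Covers of $\mathcal F$ and $\mathcal F_{\min}$ at radius $s/(32(1+\xi)WL_{\bf m})\le Q_{\bf m}$ therefore give a cover of the losses at radius $s/16$. By Haussler's bound, it can be chosen with at most $\Upsilon s^{-V}/8$ elements. Pollard's inequality with $t=s/2$ and $B=C$ gives the stated probability. ∎
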